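# A Short Proof for Frequent Edge Injective Hypergraph Mining

Claude

*Autonomous unpublished manuscript*

**Abstract.** Horváth, Bringmann, and De Raedt showed that the frequent subhypergraphs of a database of edge injective hypergraphs can be listed in incremental polynomial time. We give a short and complete proof of this theorem, consisting of one elementary lemma and a four-line recursion. The proof covers connected and arbitrary patterns at once, and it yields the stronger guarantees of polynomial delay and polynomial space.

## 1 Introduction

Frequent pattern mining began with itemsets and was later extended to trees and graphs. Horváth, Bringmann, and De Raedt [4] carried it over to labeled hypergraphs. By a brief reduction from the Hamiltonian path problem, they showed that the general problem has no output-polynomial algorithm unless P = NP. Their main positive result [4, Theorem 6], which is the subject of this note, concerns *edge injective* hypergraphs, in which different edges carry different multisets of vertex labels. For such transactions, the frequent subhypergraphs can be listed in incremental polynomial time.

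The argument in [4], the only one for this theorem that we know of, has two layers. The outer layer is a level-wise search over sets of label multisets, with candidates obtained by joining pairs from the previous level. The inner layer splits each candidate into isomorphism classes and maintains a counter for each class. The argument is a sketch: it asserts without proof both a polynomial test for subhypergraph isomorphism and the bound on the running time.

Our contribution is a complete proof with a single layer. We write each hypergraph as a sorted list of its vertices and walk down a tree whose nodes are the frequent patterns. Sorting the restrictions of the transactions produces the extensions of a pattern, identifies the isomorphic ones, and counts their supports, all in one step. Thus there is no join, no separate embedding test, and no store of earlier levels. Since every recursive call prints a pattern, there is also no need to charge failed candidates to earlier output.

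The ingredients are known. Restricting a transaction to a set of label multisets already occurs in Algorithm 2 of [4]. Edge signatures and vertex profiles come from the work of Yang et al. [9] on subhypergraph matching (see also [7]), and Lemma 1(i) below is the edge injective form of their criterion. The traversal, including the rule of deleting an extremal element that is not needed for connectivity, is the reverse search of Avis and Fukuda [3] (see also [5]). Canonical codes have been combined with depth-first search for other pattern classes (e.g., [2]), and canonical labeling has been used for mining general hypergraphs [1]. Generic conditions for efficient graph mining are given in [6,8]. Our proof relies on none of these results.

Section 2 fixes the notation and Section 3 states the mining problem. The proof is in Section 4, and Section 5 concludes with two questions.

## 2 Notions and Notations

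Our definitions agree with those of [4].

**Labeled Hypergraphs.** A *hypergraph* $H=(V_H,\mathcal E_H,\lambda_H)$ has a finite vertex set $V_H$, a set $\mathcal E_H$ of nonempty subsets of $V_H$ called *edges*, and a labeling $\lambda_H:V_H\to\mathbb N$. Every vertex is required to lie in some edge. We call $H$ *connected* if the intersection graph of its edges is connected. The empty hypergraph $O$ counts as connected. We write $\mathcal H$ for the class of all hypergraphs and $\mathcal H^c$ for the connected ones.

**Subhypergraphs and Isomorphism.** A *subhypergraph* of $H$ consists of some of the edges of $H$, together with the vertices they cover and the labels of these vertices. In particular, deleting an edge also deletes the vertices that lie in no other edge. An *isomorphism* is a bijection between vertex sets that preserves labels, edges, and non-edges. We write $P\simeq H$ if there is one, and $P\preccurlyeq_i H$ if $P$ is isomorphic to a subhypergraph of $H$.

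**Injective Hypergraphs.** The *signature* $\sigma(E)$ of an edge $E$ is the multiset of the labels of its vertices. Signatures are written as sorted lists and ordered lexicographically. We let $\Sigma(H)$ be the set of signatures of the edges of $H$. For any set $S$ of signatures, $H[S]$ is the subhypergraph formed by the edges whose signatures lie in $S$. A hypergraph is *edge injective* if its edges have pairwise different signatures. This property passes to subhypergraphs.

## 3 Frequent Hypergraph Mining

Fix a pattern language $\mathcal L\in\{\mathcal H,\mathcal H^c\}$.

**The Frequent Subhypergraph Mining Problem for Edge Injective Hypergraphs:** *Given* a finite set $\mathcal D$ of edge injective hypergraphs and an integer $t>0$, *list*, once per isomorphism class, every $P\in\mathcal L$ whose *support* $|\{H\in\mathcal D:P\preccurlyeq_i H\}|$ is at least $t$.

Such a $P$ is called *frequent*. It is necessarily edge injective, so by a *pattern* we mean an edge injective member of $\mathcal L$, taken up to isomorphism.

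Both languages occur in [4]: the problem is defined there for $\mathcal H^c$, while the algorithm for the edge injective case lists disconnected patterns as well. Discarding these afterwards would not be efficient. For instance, a path with $m$ edges and distinct vertex labels has $2^m$ pairwise non-isomorphic subhypergraphs, of which only $O(m^2)$ are connected. We therefore treat both languages.

As in [4], the *size* $s$ of $\mathcal D$ is the larger of its total number of edges and its maximum edge cardinality. Labels are taken to have unit size; otherwise all bounds are also polynomial in their bit length. An algorithm runs in *incremental polynomial time* if, for every $N$, it lists its first $N$ outputs in time polynomial in $s$ and their total size. It has *polynomial delay* if the time before the first output, between consecutive outputs, and after the last output is polynomial in $s$ alone. The second property implies the first.

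## 4 Frequent Subhypergraph Mining

We first turn subhypergraph isomorphism into equality of sorted lists, and then give the algorithm.

### 4.1 A Canonical Code

The *profile* of a vertex $v$ of $H$ is the pair

$$\bigl(\lambda_H(v),\ \{\sigma(E): v\in E\in\mathcal E_H\}\bigr).$$

Let $\operatorname{code}(H)$ be the lexicographically sorted list of the profiles of all vertices of $H$, with repetitions. It is computable in polynomial time.

**Lemma 1.** *For edge injective hypergraphs $P$ and $H$,*

(i) *$P\simeq H$ if and only if $\operatorname{code}(P)=\operatorname{code}(H)$, and*

(ii) *$P\preccurlyeq_i H$ if and only if $P\simeq H[\Sigma(P)]$.*

*Proof.* (i) Isomorphisms preserve labels and signatures, and hence profiles. Conversely, an edge injective hypergraph can be rebuilt from its code. Take one vertex for each entry, with the label given there. The unique edge with signature $a$ then consists of the entries that mention $a$.

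(ii) A copy of $P$ in $H$ has signature set $\Sigma(P)$. Since $H$ has at most one edge of each signature, this copy must be $H[\Sigma(P)]$. The converse is immediate. □

From now on we store hypergraphs by their codes, so that isomorphic hypergraphs are equal.

### 4.2 Listing the Frequent Patterns

**Theorem 2.** *For both $\mathcal L=\mathcal H$ and $\mathcal L=\mathcal H^c$, the frequent subhypergraph mining problem for edge injective hypergraphs can be solved with polynomial delay and in polynomial space. In particular, it can be solved in incremental polynomial time.*

*Proof.* Assume $t\le|\mathcal D|$, as otherwise nothing is frequent.

Every nonempty pattern $Q$ has an edge whose deletion leaves a pattern. If $\mathcal L=\mathcal H$ or $Q$ has only one edge, any edge will do. Otherwise, take a leaf of a spanning tree of the intersection graph of the edges of $Q$. Among all such edges delete the one with the largest signature, and call the result the *parent* of $Q$. (Only nonempty patterns have parents.) The parent of a frequent pattern is frequent and has one edge fewer. Hence the frequent patterns form a tree with root $O$ and depth at most $s$. We claim that Algorithm 1 traverses this tree.

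---

**Algorithm 1.** LIST$(P)$

**Require:** $\mathcal D$, $t$, and $X=\bigcup_{H\in\mathcal D}\Sigma(H)$ are global; the initial call is LIST$(O)$
**Ensure:** every frequent pattern is printed exactly once

1: **print** $P$
2: **forall** $a\in X\setminus\Sigma(P)$ **do**
3: &emsp; **forall** distinct $Q$ occurring at least $t$ times in the list $\bigl(H[\Sigma(P)\cup\{a\}]\bigr)_{H\in\mathcal D}$ **do**
4: &emsp;&emsp; **if** $P$ is the parent of $Q$ **then** LIST$(Q)$

---

By line 4, LIST$(P)$ recurses only on patterns with parent $P$. Let $Q$ be such a pattern, so that $\Sigma(Q)=\Sigma(P)\cup\{b\}$ for a unique $b\notin\Sigma(P)$. For $a\ne b$, no member of the list in line 3 has an edge with signature $b$, so $Q$ does not occur in it. For $a=b$, the number of occurrences of $Q$ is exactly its support, by Lemma 1(ii). If $Q$ is frequent then $b\in X$, so this value of $a$ is tried. Thus LIST$(P)$ calls LIST$(Q)$ once if $Q$ is frequent, and never otherwise. This proves the claim.

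Every hypergraph handled has at most $s$ edges, each of cardinality at most $s$. Moreover, $|X|\le s$ and $|\mathcal D|\le s+1$. For each $a$, line 3 computes and sorts $|\mathcal D|$ codes. For each $Q$, line 4 needs at most $s+1$ connectivity tests and one comparison of codes. So the work of one call, excluding its recursive calls, is bounded by a polynomial $p(s)$.

Every call begins by printing. Between two consecutive outputs, and after the last one, work is therefore done only by calls that are already on the stack, and there are at most $s+1$ of these. The delay and the space are thus $O((s+1)\,p(s))$. □

The algorithm in [4] does not list the empty pattern; to follow that convention, omit the first output. Hypergraphs with an injective labeling are edge injective, so Theorem 2 also contains the result on *node injective* hypergraphs in [4, Corollary 5].

## 5 Conclusion and Further Research

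In an edge injective transaction, a pattern has only one possible copy, and a sorted list identifies that copy up to isomorphism. These two facts reduce the theorem of Horváth, Bringmann, and De Raedt to a depth-first traversal of a tree, with polynomial delay and space.

The proof suggests two questions, which we have not pursued.

(i) Lemma 1 breaks down when a signature may occur twice in a transaction. Is polynomial delay still possible if every signature occurs only a bounded number of times in each transaction?

(ii) Algorithm 1 recomputes all codes at every step. How small can the delay be made by updating them along the recursion?
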